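\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MSE}{\mathbf{MSE}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Covariance Estimation in Elliptical Models with Arbitrary Structure at Nearly the Gaussian Sample Size}
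\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of samples that robustness costs in structured covariance estimation. In a generalized elliptical population only the directions of the samples can be trusted, whereas a Gaussian procedure may also use their lengths. We prove that losing the lengths costs at most a factor polylogarithmic in the dimension $p$, for every structure. Any hypothesis on the shape matrix that can be tested from $n$ Gaussian samples of unknown power can be tested from $n\log^C p$ elliptical samples. The same holds for model selection and, up to a constant in the error, for estimation in any Hilbert norm. In particular, the robust minimax mean squared error over any convex set of shape matrices is of the Gaussian order after a polylogarithmic increase in the sample size. We assume nothing about moments or condition numbers, $n$ may be far below $p$, and the shape matrix itself need not be estimable. The result is information-theoretic and does not supply an efficient algorithm.
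\end{abstract}

\section{Introduction}
Most adaptive methods in statistical signal processing start from an estimated covariance matrix. In practice the samples are often both few and heavy tailed. The usual remedy for the first difficulty is prior structure. The usual remedy for the second is an elliptical model, in which every sample has its own unknown power. This paper shows that the two remedies are always compatible.

The benefits of structure are best understood for Gaussian data. Optimal rates are known for banded, Toeplitz and sparse models, and for many related tests \cite{cai2016}. The required number of samples is often far below the dimension. Sometimes it does not even depend on the condition number, as in the selection of sparse graphical models \cite{misra2020}.

Robust estimation has developed along a separate line, centered on Tyler's estimator \cite{tyler1987}. It uses only the directions of the samples, so its law is the same in all generalized elliptical (GE) populations \cite{frahm2004}. Without structure it attains the Gaussian rate \cite{lau2025}. Soloveychik and Wiesel \cite{coca} posed the problem of combining this robustness with a general convex structure. They proposed a convex relaxation, COCA, proved it consistent, and left its efficiency open. The finite sample results that followed treat one structure at a time, under bounds on the spectrum. To our knowledge, they do not exclude a structure under which a few Gaussian samples suffice while every robust method needs a number of samples polynomial in $p$.

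We prove that for testing, model selection and estimation in Hilbert norms there is no such structure, convex or not. The reason is that, once enough directions are known, the relative lengths of $n$ Gaussian samples say almost nothing about any prescribed bit of the shape matrix. A block of $K$ samples has $K$ lengths and $K(K-1)/2$ angles, and rotating the block turns differences of lengths into angles. The angles are observed, and they must share the information in the block, so each of them carries little. Most of our work goes into removing the dependence that obstructs this count.

The next two sections state the problem and its Gaussian benchmark. We then review the existing solutions, present the main theorems, and derive them from four lemmas. A discussion of the limitations follows. The lemmas are proved in the Appendix.

Matrices and vectors are set in bold. We write $\norm{\cdot}_F$ and $\norm{\cdot}_2$ for the Frobenius and spectral norms, $I(\cdot\,;\cdot)$ for mutual information, and $\TV$ for total variation. We put $H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$, so that $H^2/2\le\TV\le H$, and $\mmse(f\mid\mathcal A)=\E\norm{f-\E[f\mid\mathcal A]}^2$. The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

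\section{Model and problem formulation}
\subsection{Generalized elliptical distributions}
A centered GE vector in $\mathbb R^p$, $p\ge2$, has the form
\begin{equation*}
\s=r\,\Th^{1/2}\uu .
\end{equation*}
Here $\uu$ is uniform on the unit sphere, $\Th\succ0$ is the shape matrix, and the generating variate $r>0$ may depend on $\uu$ in any way. The direction $\s/\norm{\s}$ has the same law as the direction of a $\mathcal N(0,\Th)$ vector.

We work over the reals. Under the identification of $\mathbb C^p$ with $\mathbb R^{2p}$, complex GE vectors and circular Gaussian vectors become their real counterparts with a structured shape. Since we allow any structure, all results hold in the complex model of \cite{coca} as well.

\subsection{Structure}
A structure is any nonempty set $\cS$ of positive definite matrices with trace $p$. A target is any map $f$ from $\cS$ to a separable Hilbert space. The main examples are:
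\begin{itemize}
\item \textbf{Estimation}: $f(\Th)=\Th$ with the Frobenius norm, and $\cS$ a Toeplitz, banded or direction of arrival model, as in \cite{coca}. One may also take $\Th^{-1}$, a spectral projector or a scalar functional.
\item \textbf{Testing}: $\cS$ is the union of two disjoint composite hypotheses, and $f$ is the indicator of one of them.
\item \textbf{Model selection}: $f$ takes countably many values, such as a number of sources or a sparsity pattern, encoded by orthonormal vectors.
\end{itemize}

\subsection{Problem}
Given $N$ i.i.d.\ GE samples, the robust minimax error is
\begin{equation*}
\MSE_{\rm E}(N)=\inf_{\hat f}\ \sup_{\Th\in\cS,\ r}\E\norm{\hat f-f(\Th)}^2 ,
\end{equation*}
where $r$ ranges over all generating variates and $\hat f$ may be randomized. Define $\MSE_{\rm G}(n)$ in the same way for $n$ i.i.d.\ samples from $\mathcal N(0,\sigma^2\Th)$, with the supremum over $\Th\in\cS$ and $\sigma>0$. We ask how large $N$ must be for the first error to reach the second.

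\section{Performance bounds}
Gaussian populations are GE, so
\begin{equation}
\MSE_{\rm G}(N)\le\MSE_{\rm E}(N). \label{trivial}
\end{equation}
Unlike the Cram\'er--Rao bound, this benchmark applies to biased estimators and to discrete targets.

For the opposite comparison we pass to Bayes risks. Draw $\Th$ from a finitely supported prior $\pi$, and given $\Th$ let $\g_1,\g_2,\dots$ be i.i.d.\ $\mathcal N(0,\Th)$. Let $\cD_N$ denote the directions of $\g_1,\dots,\g_N$. Let $\cR_n$ denote the tuple $(\g_1,\dots,\g_n)$ up to a common positive factor.

\begin{prop}\label{minimax}
If $\norm f\le1$, then
\begin{align*}
\MSE_{\rm E}(N)&\le\sup_\pi\mmse(f\mid\cD_N),\\
\MSE_{\rm G}(n)&\ge\sup_\pi\mmse(f\mid\cR_n).
\end{align*}
\end{prop}
\begin{proof}
The measurable maps from $N$ directions to the unit ball form a weakly compact convex subset of $L^2$ of the uniform measure. For each $\Th$ the directions have a bounded density, so the risk is convex and weakly lower semicontinuous on this set. The minimax theorem \cite{fan1953} exchanges the infimum over maps with the supremum over finite priors, which gives the first bound.

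For the second, take $\log\sigma$ uniform on $[-T,T]$. As $T\to\infty$, the Frobenius norm of the data matrix becomes independent of $(\Th,\cR_n)$ in total variation.
\end{proof}

\section{Existing solutions}
\subsection{Tyler's M-estimator}
Tyler's estimator from $m>p$ samples solves
\begin{equation*}
\widehat\Th=\frac pm\sum_{i=1}^m\frac{\s_i\s_i^T}{\s_i^T\widehat\Th^{-1}\s_i}.
\end{equation*}
Finite sample bounds were obtained in \cite{sw2015,franks2020}. We use the sharp version of Lau and Ramachandran, which answers our question when there is no structure and the target is the whole matrix.

\begin{prop}[{\cite[Theorem 1.1]{lau2025}}]\label{tyler}
If $\delta\le c$ and $m\ge Cp/\delta^2$, then with probability at least $1-e^{-c\delta^2m}$ a positive multiple of $\Th^{1/2}\widehat\Th^{-1}\Th^{1/2}$ is within $\delta$ of $\I$ in spectral norm.
\end{prop}

\subsection{Structured robust estimators}
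For general convex structures, the available methods include COCA \cite{coca}, majorization-minimization of Tyler's likelihood \cite{sun2016} and weighted covariance matching \cite{meriaux2019}. Their statistical guarantees, where known, are asymptotic with $p$ fixed.

Gaussian rates in growing dimension are known for particular structures. Goes, Lerman and Nadler \cite{goes2020} obtain them for sparse matrices by thresholding Tyler's estimator. Chen, Gao and Ren \cite{chen2018} obtain them for banded and sparse models by matrix depth, under conditions on the radial law. Methods based on spatial signs are surveyed in \cite{feng2026}. These results are sharper than ours in their own settings, but each relies on the form of its structure.

\subsection{Normalized samples}
A generic approach is to normalize the samples and pass them to a Gaussian procedure. The obstacle is that the Mahalanobis lengths of Gaussian samples agree to relative precision $p^{-1/2}$, and a procedure may exploit this. Euclidean normalization can change these lengths by a constant factor. Tyler's estimator on $q$ coordinates, which needs more than $q$ samples, achieves precision $q^{-1/2}$. We use this approach only when $n$ is nearly as large as $p$. In the remaining range we make no attempt to imitate Gaussian samples.

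\section{The price of robustness}
\subsection{Main results}
\begin{theorem}\label{main}
For every structure $\cS$, every target with $\norm f\le1$, every $n\ge1$ and every $\varepsilon\in(0,1)$,
\begin{equation*}
\MSE_{\rm E}(N)\le\MSE_{\rm G}(n)+\varepsilon
\end{equation*}
whenever $N\ge n\,(C\log(2p)/\varepsilon)^{C}$. The estimator uses only the directions of the samples.
\end{theorem}

Since $f$ is arbitrary, the additive error can be turned into a relative one.

\begin{theorem}\label{conseq}
Let $\cS$ be any structure, $0<\delta\le1/2$, and $N\ge Cn\log^C(2p)\log(1/\delta)$. All probabilities below are uniform over the respective models.
\begin{enumerate}
\item If a target, bounded or not, can be estimated to within $\varrho>0$ with probability $2/3$ from $n$ Gaussian samples, then it can be estimated to within $300\varrho$ with probability $1-\delta$ from $N$ GE samples.
\item If a testing or model selection problem can be solved with probability $2/3$ from $n$ Gaussian samples, then it can be solved with probability $1-\delta$ from $N$ GE samples.
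\item If $\cS$ is convex, $f(\Th)=\Th$ with the Frobenius norm, and $\delta=1/(np)$, then
\begin{equation*}
\MSE_{\rm G}(N)\le\MSE_{\rm E}(N)\le C\,\MSE_{\rm G}(n).
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
We use the standard amplification. Among $C\log(1/\delta)$ independent estimates, choose one with the most others within twice the error radius. This triples the radius and lowers the failure probability from $1/3$ to $\delta$.

1) Amplify the Gaussian estimator to radius $3\varrho$ and failure probability $0.01$. Let $\Lambda$ be the feature map of the Gaussian kernel,
\begin{equation*}
\langle\Lambda(a),\Lambda(b)\rangle=\exp\big(-\norm{a-b}^2/(100\varrho)^2\big).
\end{equation*}
The target $\Lambda\circ f$ has norm one and Gaussian risk below $0.022$. Theorem~\ref{main} gives a robust estimate of it with risk at most $0.04$, hence with error at most $0.35$ with probability $2/3$. Output a point of $f(\cS)$ whose image under $\Lambda$ is within $0.35$ of this estimate, or any point of $f(\cS)$ if there is none. On the same event the output is within $100\varrho$ of $f(\Th)$. Amplify again.

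2) Encode the answers by orthonormal vectors and apply 1) with $\varrho=10^{-3}$.

3) Let $d>0$ be the diameter of $\cS$, and take $\Th_1,\Th_2\in\cS$ at distance at least $d/2$. The matrices $\frac12(\Th_1+\Th_2)\pm\frac\alpha2(\Th_1-\Th_2)$ have eigenvalues in $[1-\alpha,1+\alpha]$ relative to their midpoint. For $\alpha=c/\sqrt{np}$, the corresponding laws of $n$ Gaussian samples have relative entropy at most $1/2$. The two-point bound gives $\MSE_{\rm G}(n)\ge cd^2/(np)$. Apply 1) with $\varrho^2=4\,\MSE_{\rm G}(n)$. The estimate lies in $\cS$, so its risk is at most $C\varrho^2+\delta d^2\le C\,\MSE_{\rm G}(n)$. The lower bound is \eqref{trivial}.
\end{proof}

For example, suppose the graph of $\Th^{-1}$ has degree at most $d$ and its nonzero partial correlations are at least $\beta$ in magnitude. It can be recovered from $O(d\beta^{-2}\log p)$ Gaussian samples with no further assumptions \cite{misra2020}. By Theorem~\ref{conseq}, $O(d\beta^{-2}\log^Cp)$ samples suffice in every GE population.

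\subsection{Directions and radii}
Fix integers $\ell,K,L,n,q$ with
\begin{equation}
\begin{gathered}
\ell\ge C_0\log(2p),\qquad K=\ell^4\le L,\\
L\text{ divides }n,\qquad q=nL^{23}\le p,
\end{gathered}\label{params}
\end{equation}
where $C_0$ is a large constant. Fix also a matrix $\PP\succeq0$. We call $\Th$ \emph{calibrated} if $\Th^{1/2}\PP\Th^{1/2}$ has trace one, rank $q$, and nonzero eigenvalues in $[1/(2q),2/q]$. In this subsection and in Lemmas~\ref{closure}--\ref{block}, priors are finitely supported on calibrated matrices. We drop the normalization of the trace of $\Th$, which affects neither $\cD_N$ nor $\cR_n$.

Split each sample into a log-radius and a direction:
\begin{equation*}
\rho_i=\log(\g_i^T\PP\g_i),\qquad \x_i=e^{-\rho_i/2}\g_i .
\end{equation*}
Let $\bm\rho_J^\circ$ be the vector $(\rho_1,\dots,\rho_J)$ with its average subtracted. Then $\cD_N$ is equivalent to $(\x_1,\dots,\x_N)$, and $\cR_J$ is equivalent to $(\cD_J,\bm\rho^\circ_J)$. Bernstein's inequality and the bound $\g_i^T\PP\g_i\ge\chi^2_q/(2q)$ give
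\begin{equation}
\begin{gathered}
\E\rho_i^2\le C/q,\\
\mathbb P\big(|\g_i^T\PP\g_k-\mathbf 1_{i=k}|>\ell/\sqrt q\big)\le2e^{-c\ell^2}.
\end{gathered}\label{conc}
\end{equation}

We reveal the radii gradually. For $t>0$ put $y_i=\rho_i+w_i/\sqrt t$, with independent $w_i\sim\mathcal N(0,1)$. Given a number $M$ of additional directions, define
\begin{equation*}
\cG_t(J)=\sigma\big(\cD_{J+M};\ y_i-y_k,\ i,k\le J\big).
\end{equation*}
Let $\Psi$ be any function of $\Th$, of the samples with index above $J$, and of independent randomness. Put
\begin{equation*}
\phi_t^\Psi(J)=\E\Big(\E\Big[\frac{w_1-w_2}{\sqrt2}\,\Big|\,\cG_t(J),\Psi\Big]\Big)^2 ,
\end{equation*}
and write $\phi_t(J)$ when $\Psi$ is constant. The dependence on $M$ is suppressed. Note that $\phi_t(J)$ is nondecreasing in $J$.

By exchangeability, the minimum mean squared error of $\bm\rho_J^\circ$ given $(\cG_t(J),\Psi)$ is $(J-1)(1-\phi_t^\Psi(J))/t$. The derivative of mutual information in a Gaussian channel with respect to $t$ is half of this error \cite{guo2005}. Applying this with and without $\Psi$, and subtracting, gives
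\begin{equation}
I(\Psi;\bm\rho_J^\circ\mid\cD_{J+M})=\frac{J-1}2\int_0^\infty\!\big(\phi_t^\Psi(J)-\phi_t(J)\big)\frac{dt}t. \label{immse}
\end{equation}

Given $\Th$ and the directions, the $\rho_i$ are independent translates of $\log\chi^2_p$. This law has Fisher information $p/2$ and variance at most $1/(p/2-1)$. The best linear estimator and the van Trees inequality yield
\begin{equation}
\frac{p/2-1}{t+p/2-1}\le\phi^{\Th}_t(J)\le\frac{p/2}{t+p/2}. \label{vt}
\end{equation}
The difference $\phi_t^\Psi-\phi_t$ is at most $\phi_t^{\Th}$, and also at most $t\Var(\rho_1-\rho_2)/2$. Hence
\begin{equation}
0\le\phi_t^\Psi(J)-\phi_t(J)\le\min\{Ct/q,\ 1,\ p/t\}. \label{tails}
\end{equation}

\subsection{Information in the radii}
The first lemma is a crude form of our result, with a polynomial loss in the sample size. Its proof eliminates unknown scales by comparing overlapping measurements, in the spirit of closure relations in interferometry \cite{jennison1958}.

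\begin{lemma}\label{closure}
For two priors, let $\TV(\mathcal A)$ be the distance between the two induced laws of an observation $\mathcal A$. With $B=L^{13}$,
\begin{equation*}
\TV(\cR_L)\le\TV(\cD_{(L+1)B})+CL^{-4}.
\end{equation*}
\end{lemma}

The loss is affordable because $L$ will be polylogarithmic. We deduce that additional radii hardly help in denoising a given pair of radii.

\begin{lemma}\label{flat}
For every prior,
\begin{equation*}
\frac1q\sum_{M=1}^q\int_0^\infty\big(\phi_t(3n)-\phi_t(n)\big)\frac{dt}t\le\frac{C\ell}L .
\end{equation*}
\end{lemma}

The third lemma is the count of lengths and angles described in the introduction. Let $\psi\in\{0,1\}$ be a randomized function of $\Th$ with $\mathbb P(\psi=1\mid\Th)\in[1/4,3/4]$. Put
\begin{equation*}
\Phi_t(J)=\E\big(\E[\psi\mid\cG_t(J)]\big)^2,\qquad\bar\phi_t=\phi_t+\phi_t^\psi .
\end{equation*}
Both are bounded and nondecreasing in $J$.

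\begin{lemma}\label{block}
For all $M$, $2n<J\le3n$ and $t\ge q/(n\ell)$,
\begin{equation*}
\phi_t^\psi(J)-\phi_t(J)\le\frac{C\ell^2}{K^2}\big(\Phi_t(J)-\Phi_t(J-K)\big)+\ell^C\Delta,
\end{equation*}
where $\Delta=\bar\phi_t(J)-\bar\phi_t(J-K)+n^{-2}+q^{-1}$.
\end{lemma}

Averaging over the amount of side information in order to decorrelate a posterior is the idea of the pinning lemma \cite{montanari2008}. The combination of an integral identity with symmetry and nested observations resembles the analysis of Reed--Muller codes in \cite{reeves2024}.

\begin{prop}\label{bayes}
Assume \eqref{params}. For every finitely supported prior, calibrated or not, every real $f$ with $|f|\le1$, and $N\ge Cq$,
\begin{equation*}
\mmse(f\mid\cD_N)\le\mmse(f\mid\cR_n)+C/\ell+\ell^{C_1}/L .
\end{equation*}
\end{prop}
\begin{proof}
Suppose first that the prior is calibrated. Let $\mathbb P(\psi=1\mid\Th)=1/2+f(\Th)/4$. We average \eqref{immse}, with $\Psi=\psi$, over $2n<J\le3n$ and $1\le M\le q$.

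By \eqref{tails}, the values of $t$ outside $[q/(n\ell),np\ell]$ contribute at most $C/\ell$. This interval lies in $[1,p^2]$, so its $dt/t$ measure is at most $\ell$. Inside it, the differences in Lemma~\ref{block} telescope:
\begin{multline*}
\frac1n\sum_{J=2n+1}^{3n}\frac{J-1}2\big(\phi^\psi_t(J)-\phi_t(J)\big)\\
\le\frac{C\ell^2}K+\ell^C\Big(\bar\phi_t(3n)-\bar\phi_t(n)+\frac1L\Big).
\end{multline*}
Apply Lemma~\ref{flat} to the prior and to its two conditional versions given $\psi$. Since $K=\ell^4$, we find $J$ and $M$ with
\begin{equation*}
I(\psi;\bm\rho_J^\circ\mid\cD_{J+M})\le C/\ell+\ell^C/L .
\end{equation*}
By Pinsker's inequality, the difference
\begin{equation*}
\mmse(f\mid\cD_{J+M})-\mmse(f\mid\cD_{J+M},\bm\rho_J^\circ)
\end{equation*}
is at most eight times this information. The pair $(\cD_{J+M},\bm\rho_J^\circ)$ determines $\cR_n$, and $J+M\le2q$. The claim follows for calibrated priors.

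For a general prior, set aside $Cq$ directions and compute Tyler's estimator from their first $q$ coordinates. Let $\PP$ be its inverse, padded with zeros. By Proposition~\ref{tyler} in dimension $q$, a multiple of $\Th$ is calibrated with probability at least $1-e^{-cq}$. Apply the first part to the posterior given these directions, conditioned on this event and with each matrix rescaled. The conditioning changes either Bayes risk by at most $4e^{-cq}$ on average. Finally, withholding the directions set aside can only increase the Bayes risk based on $\cR_n$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
The condition $q\le p$ in \eqref{params} fails when $n$ is nearly as large as $p$ or larger. There we can afford Tyler's estimator on all coordinates and use the following lemma.

\begin{lemma}\label{lowdim}
From $C(n+p)/\varepsilon^3$ directions one can generate $n$ vectors whose law is within $\varepsilon$ in total variation of a mixture over $\sigma$ of the laws $\mathcal N(0,\sigma^2\Th)^{\otimes n}$.
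\end{lemma}

Take $\ell=\lceil C_0\varepsilon^{-4}\log(2p)\rceil$ and $L=\ell^{C_1+1}$, where we may assume that $C_1\ge3$ is an integer. Round $n$ up to a multiple of $L$. This does not increase $\MSE_{\rm G}(n)$. Put $q=nL^{23}$.

If $q>p$, apply a nearly minimax Gaussian estimator with values in the unit ball to the output of Lemma~\ref{lowdim}, run with accuracy $\varepsilon/5$. The loss is at most $4$, so the theorem follows with $N=Cq/\varepsilon^3$.

If $q\le p$, fix a finite prior. Let $\bm\xi$ be a standard Gaussian vector in the span of the values of $f$ on its support. For any observation $\mathcal A$,
\begin{equation*}
\mmse(f\mid\mathcal A)=\E_{\bm\xi}\mmse(\langle f,\bm\xi\rangle\mid\mathcal A).
\end{equation*}
Clipping $\langle f,\bm\xi\rangle$ at $\pm\ell^{1/4}$ changes it by at most $3\ell^{-1/2}$ in mean square, and so changes the right side by at most $C\ell^{-1/4}$. Proposition~\ref{bayes}, applied to the clipped functions, gives for $N\ge Cq$
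\begin{equation*}
\mmse(f\mid\cD_N)\le\mmse(f\mid\cR_n)+C\ell^{-1/4}.
\end{equation*}
The last term is at most $\varepsilon$ if $C_0$ is large. Proposition~\ref{minimax} completes the proof. \qed

\section{Computational complexity and discussion}
In the main range $n\ll p$, our estimator comes from the minimax theorem. An efficient Gaussian procedure is therefore not shown to have an efficient robust counterpart, and we make no claim about the optimality of COCA itself. What Theorem~\ref{conseq} provides is the right benchmark for such methods. If a robust method needs polynomially more samples than the best Gaussian one, the gap cannot be blamed on missing information.

The exponent of the logarithm is large, and we have not tried to reduce it. The loss must also be Hilbertian. Entrywise error bounds are covered, by applying Theorem~\ref{conseq} to each entry with $\delta$ divided by $p^2$, but the spectral norm is not.

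\section{Conclusion}
We compared structured covariance problems in GE and Gaussian populations. For testing, model selection and estimation in Hilbert norms, the two sample complexities agree up to a polylogarithmic factor in the dimension and a constant factor in the error. This holds for every structure, including all convex ones, without conditions on the spectrum or the tails.

Three questions remain. Can the polylogarithmic factor be replaced by a constant? Does the comparison hold for every metric loss? Can it be made to preserve polynomial running time?

\appendix
We use two facts about the Hellinger distance. If $|F|\le1$ and $h=H(\mathbb P,\mathbb Q)$, then for any observation $\mathcal A$
\begin{gather}
\E_{\mathbb P}F^2\le2\E_{\mathbb Q}F^2+2h^2,\label{h1}\\
\E_{\mathbb P}\big(\E_{\mathbb P}[F\mid\mathcal A]-\E_{\mathbb Q}[F\mid\mathcal A]\big)^2\le16h^2.\label{h2}
\end{gather}
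The first is the triangle inequality in $L^2$. For the second, the difference is at most twice the Hellinger distance between the conditional laws. The mean square of that distance is $H^2(\mathbb P,\mathbb Q')$, where $\mathbb Q'$ combines the marginal of $\mathbb P$ with the conditional laws of $\mathbb Q$. Since $H(\mathbb Q,\mathbb Q')\le h$, it is at most $4h^2$.

\subsection{Proof of Lemma \ref{closure}}
Let $T$ be a function of $L$ vectors with values in $[0,1]$, invariant under a common positive scaling. For $u\in\mathbb R^L$ put
\begin{equation*}
F_{\Th}(u)=\E[T(e^{u_1}\g_1,\dots,e^{u_L}\g_L)\mid\Th].
\end{equation*}
This function is unchanged when a constant is added to all $u_k$. It is $C\sqrt p$-Lipschitz, by the formula for the Hellinger distance between Gaussians. We must compare the means of $F_{\Th}(0)$ under the two priors.

\emph{Step 1: independent scales.} Let $\omega_i$, $i\le(L+1)B$, be i.i.d.\ with density $\cos^2(\pi\omega/2)$ on $[-1,1]$. Translating this density by $a$ costs at most $Ca^2$ in $H^2$. Since $e^{\omega_i}\x_i=e^{\omega_i-\rho_i/2}\g_i$, the bound \eqref{conc} shows that the laws of $(e^{\omega_i}\x_i)_i$ and $(e^{\omega_i}\g_i)_i$ are within $C\sqrt{LB/q}\le CL^{-4}$ in total variation. The former is generated from the directions. Hence there is a coupling of $(\Th,\omega,\g)$ under the first prior with $(\Th',\omega',\g')$ under the second such that
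\begin{equation}
e^{\omega_i}\g_i=e^{\omega_i'}\g_i'\quad\text{for all }i\le(L+1)B, \label{couple}
\end{equation}
except with probability $\TV(\cD_{(L+1)B})+CL^{-4}$.

\emph{Step 2: random signs.} Split the indices into sets $A_0,\dots,A_L$ of size $B$. For uniform signs $s=(s_i)$ define
\begin{equation*}
\mathbf z_b=\frac1{\sqrt B}\sum_{i\in A_b}s_ie^{\omega_i}\g_i,\qquad e^{2\tau_b}=\frac1B\sum_{i\in A_b}e^{2\omega_i}.
\end{equation*}
Then $|\tau_b|\le1$. Given $(\Th,\omega,s)$, the vectors $e^{-\tau_b}\mathbf z_b$ are i.i.d.\ $\mathcal N(0,\Th)$. Let $a_0$ be the list $(1,\dots,L)$, and let $a_k$ be this list with $k$ replaced by $0$. Write $\tau_{a_k}$ for the corresponding vector of scales, and put
\begin{equation*}
\widehat F_k(u)=\E_s\,T\big(e^{u_1}\mathbf z_{a_k(1)},\dots,e^{u_L}\mathbf z_{a_k(L)}\big).
\end{equation*}
Given $(\Th,\omega)$, its mean is $F_{\Th}(u+\tau_{a_k})$.

We use the Gaussian Brascamp--Lieb inequality \cite{cdp2015}. If $\bm\xi$ is standard Gaussian and $\bm\Pi_s$ are orthogonal projections with $\sum_sc_s\bm\Pi_s\preceq\I$, $c_s\ge0$, then for nonnegative $f_s$
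\begin{equation*}
\E\prod_sf_s(\bm\Pi_s\bm\xi)^{c_s}\le\prod_s\big(\E f_s(\bm\Pi_s\bm\xi)\big)^{c_s}.
\end{equation*}
For fixed $s$, the value of $T$ depends on the whitened samples in $A_b$ only through their combination with the unit vector $(s_ie^{\omega_i-\tau_b}/\sqrt B)_{i\in A_b}$. The average over $s$ of the resulting projection is at most $(e^4/B)\I$. Take $c_s=Be^{-4}\mathbb P(s)$ and $f_s=e^{\lambda T}$. Hoeffding's lemma and Chernoff's bound give
\begin{equation*}
\mathbb P\big(|\widehat F_k(u)-F_{\Th}(u+\tau_{a_k})|>L^{-5}\big)\le2e^{-cL^3}.
\end{equation*}
A grid in $[-5,5]^L$ with mesh $L^{-5}/\sqrt{pL}$ has at most $e^{CL^2}$ points. So, except with probability $CL^{-4}$, the deviation is at most $L^{-5}$ for all $k$ and all grid points, on both sides of the coupling.

\emph{Step 3: eliminating the scales.} Suppose that this event and \eqref{couple} hold. Then $\widehat F_k$ is the same on both sides. Put $d_b=\tau_b-\tau_b'\in[-2,2]$. By the Lipschitz property,
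\begin{equation}
|F_{\Th}(u+d_{a_k})-F_{\Th'}(u)|\le CL^{-5} \label{clos}
\end{equation}
for all $u\in[-4,4]^L$ and $0\le k\le L$. Let
\begin{equation*}
v_k=(d_0,\dots,d_0,d_{k+1},\dots,d_L).
\end{equation*}
Take $u=v_{k-1}-d_{a_0}$ and apply \eqref{clos} to the lists $a_0$ and $a_k$. This gives $|F_{\Th}(v_{k-1})-F_{\Th}(v_k)|\le CL^{-5}$. Moreover, $F_{\Th}(v_0)$ is within $CL^{-5}$ of $F_{\Th'}(0)$, and $F_{\Th}(v_L)=F_{\Th}(0)$. Therefore $|F_{\Th}(0)-F_{\Th'}(0)|\le CL^{-4}$. Take expectations and maximize over $T$. \qed

\subsection{Proof of Lemma \ref{flat}}
Split the first $3n$ samples into $m=3n/L$ groups of size $L$. Let $R_k$ be the log-radii of group $k$ minus their average. Put $\Psi=(R_2,\dots,R_m)$, $\cD=\cD_{3n+M}$, and
\begin{equation*}
i(M)=I(\Th;R_1\mid\cD_{L+M}).
\end{equation*}
By \eqref{immse} and \eqref{tails}, $i(M)\le CL\ell$.

The samples are independent given $\Th$, so conditioning on other samples reduces the information that a group carries about $\Th$. Thus $i(M)$ is nonincreasing, and the chain rule gives
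\begin{align*}
I(\Th;\bm\rho^\circ_{3n}\mid\cD)&\ge m\,I(\Th;R_1\mid\cD,\Psi)\\
&=m\big[i(M+3n-L)-I(\Psi;R_1\mid\cD)\big].
\end{align*}
Apply \eqref{immse} to the variable $\Th$ with $J=L$ and with $J=3n$. By \eqref{vt}, the integral of $|\phi_t^{\Th}(3n)-\phi_t^{\Th}(L)|$ against $dt/t$ is at most $C/p$. Since $\phi_t(n)\ge\phi_t(L)$, we obtain
\begin{align*}
&\int_0^\infty\big(\phi_t(3n)-\phi_t(n)\big)\frac{dt}t\\
&\quad\le\frac{2i(M)}{L-1}-\frac{2I(\Th;\bm\rho^\circ_{3n}\mid\cD)}{3n-1}+\frac Cp\\
&\quad\le\frac2L\big[i(M)-i(M+3n)+I(\Psi;R_1\mid\cD)\big]+\frac{C\ell}L .
\end{align*}
The average of $i(M)-i(M+3n)$ over $M\le q$ is at most $CnL\ell/q\le C$. It remains to show that $I(\Psi;R_1\mid\cD)\le C$ on average.

Let $\cD'$ be $\cD$ without the first group. Let $\iota_M$ be the information between $\Psi$ and $(L+1)B$ fresh directions, given $\cD'$. Given the directions of groups $2,\dots,m$, all further directions together carry no more information about $\Psi$ than $\Th$ does. By \eqref{immse} and \eqref{tails}, this is at most $Cn\ell$. Telescoping gives
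\begin{equation*}
\frac1q\sum_{M=1}^q\iota_M\le\frac{C(L+1)Bn\ell}q\le CL^{-8}.
\end{equation*}
Let $\theta_M$ be the expected total variation distance between the laws of $\cR_L$ given $(\cD',\Psi)$ and given $\cD'$. Apply Lemma~\ref{closure} to these two posteriors of $\Th$. With Pinsker's inequality, it gives $\theta_M\le\sqrt{\iota_M}+CL^{-4}$. So $\theta_M\le CL^{-4}$ on average.

Compare the true law with the law under which $\cR_L$ and $\Psi$ are independent given $\cD'$. Their squared Hellinger distance is at most $2\theta_M$, and under the latter $\Psi$ does not help in estimating $w_1-w_2$. Clip $(w_1-w_2)/\sqrt2$ at $\pm L$ and use \eqref{h2}. With $M+3n-L$ additional directions, this gives
\begin{equation*}
\phi_t^\Psi(L)-\phi_t(L)\le C(L^2\theta_M+L^{-2}).
\end{equation*}
Use this bound in \eqref{immse} for $1/L\le t\le pL$, and \eqref{tails} elsewhere. On average over $M$,
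\begin{equation*}
I(\Psi;R_1\mid\cD)\le CL\big(L^{-2}\log(pL^2)+L^{-1}\big)\le C,
\end{equation*}
as required. \qed

\subsection{Proof of Lemma \ref{block}}
The indices $a,b,j,k$ range over the block $\{1,\dots,K\}$. Let $\bar y$ be the average of $y_{K+1},\dots,y_J$. Let $\cF$ be generated by the differences of these variables and by $\x_{K+1},\dots,\x_{J+M}$. Then $\cG=\cG_t(J)$ is generated by $\cF$ and the $K$ pairs $(\x_a,y_a-\bar y)$. Let $\cF_1$ be generated by $\cF$ and the first pair. Up to relabeling, $\cF=\cG_t(J-K)$ and $\cF_1=\cG_t(J-K+1)$.

Write $X\approx X'$ if $\E(X-X')^2\le\ell^C\Delta$. The sum $\sum_{i\le J}w_i$ is independent of $(\cG,\psi)$. By exchangeability,
\begin{equation*}
\E(\E[w_1\mid\cG])^2=(1-1/J)\,\phi_t(J).
\end{equation*}
The analogous identities hold for $\cF_1$ and with $\psi$. Hence
\begin{equation}
\begin{aligned}
\E[w_1\mid\cG]&\approx\E[w_1\mid\cF_1],\\
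\E[w_1\mid\cG,\psi]&\approx\E[w_1\mid\cF_1,\psi].
\end{aligned}\label{stable}
\end{equation}

\emph{Step 1: a noisy metric.} Put $\rho_a'=\rho_a-\bar y$, $\g_a'=e^{-\bar y/2}\g_a$ and $\GG=(\g_1',\dots,\g_K')$. Let $V$ be the span of the block, with the inner product defined by $\PP$. The Gaussian part of $\bar y$ has variance at most $1/(nt)\le\ell/q$. So, by \eqref{conc}, the event
\begin{equation*}
\Omega=\{\norm{\GG^T\PP\GG-\I}_2\le\eta/2\},\qquad\eta=CK\ell^2/\sqrt q,
\end{equation*}
has probability at least $1-p^{-10}$. On $\Omega$ we have $|\rho'_a|\le\eta$.

Let $\kappa$ be the $C^1$ function that equals $e^{-y}$ on $[-\eta,\eta]$ and is affine on either side. It is invertible. Draw independent $z_{ab}=z_{ba}\sim\mathcal N(0,1/2)$ for $a<b$. Define a symmetric bilinear form $Q$ on $V$ by
\begin{equation*}
Q(\x_a,\x_a)=\kappa(y_a-\bar y),\qquad Q(\x_a,\x_b)=-z_{ab}/\sqrt t .
\end{equation*}
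Let $S$ be the form on $V$ that makes the $\g_a'$ orthonormal, and put $W=\sqrt t\,(S-Q)$. Then $W(\x_a,\x_b)=z_{ab}$ for $a\ne b$, and on $\Omega$
\begin{equation}
W(\x_a,\x_a)=\sqrt t\,\big(\kappa(\rho_a')-\kappa(\rho_a'+w_a/\sqrt t)\big). \label{diag}
\end{equation}

Let $\mathbf E=(\e_1,\dots,\e_K)$ be the Gram--Schmidt basis obtained from $\x_1,\dots,\x_K$. Put
\begin{equation*}
\cH=\sigma(\cF,V,Q),\quad\cH^*=\sigma(\cH,\mathbf E),\quad\cG^+=\sigma(\cG,z).
\end{equation*}
Here $\cH$ records $Q$ as a form, without a basis. Since $\x_1=\e_1$ and $y_1-\bar y=\kappa^{-1}(Q(\e_1,\e_1))$,
\begin{equation*}
\cF_1\subset\cH^*\subset\cG^+ .
\end{equation*}
Adding the independent variables $z$ to $\cG$ does not change conditional expectations of $w_1$ or $\psi$. Therefore \eqref{stable} also holds with $\cH^*$ in place of $\cF_1$.

\emph{Step 2: the basis is nearly uniform.} Let $\mathbb P$ be the law of $(\psi,\cH,W,\mathbf E)$. Let $\mathbb Q$ keep the law of $(\psi,\cH,W)$ and, given these, make $\mathbf E$ a uniformly random orthonormal basis of $V$. We claim that
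\begin{equation}
H^2(\mathbb P,\mathbb Q)\le\ell^C/q. \label{frame}
\end{equation}

All these objects are functions of $\psi$, $\cF$, $\GG$ and the matrix $\mathbf W=(W(\g_a',\g_b'))$. Condition on the first three and assume $\Omega$. By \eqref{diag}, the entries of $\mathbf W$ are images of the independent variables $w_a,z_{ab}$ under maps that fix zero and have derivative $1+O(\eta)$. Such a map changes the Gaussian density at $x$ by a factor $\exp(O(\eta)(1+x^2))$. Thus, at a cost of $CK^2\eta^2+2p^{-10}$ in $H^2$, we may replace $\mathbf W$ by an independent symmetric Gaussian matrix with variances $1$ on the diagonal and $1/2$ off it.

After this replacement, the map $(\GG,\mathbf W)\mapsto(\GG\mathbf R,\mathbf R^T\mathbf W\mathbf R)$ preserves the joint law for every orthogonal $\mathbf R$. It also fixes $V$, $S$, $W$ and hence $Q$. So, given these and $(\psi,\cF)$, the columns of $\GG$ form a uniform $S$-orthonormal basis. In orthonormal coordinates on $V$ we have $\GG=\mathbf S^{-1/2}\mathbf O$, where $\mathbf S$ is the matrix of $S$ and $\mathbf O$ is Haar distributed. By the QR decomposition of a Gaussian matrix, $\mathbf E$ has the law of the Gram--Schmidt basis of $K$ i.i.d.\ $\mathcal N(0,\mathbf S^{-1})$ vectors. On $\Omega$ we have $\norm{\mathbf S^{-1}-\I}_2\le\eta/2$, so this law is within $CK^2\eta^2$ of uniform in $H^2$. Restoring the original law of $(\psi,\cH,W)$ at most doubles the total Hellinger distance. This proves \eqref{frame}.

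Let $\widetilde W=W$ if $\norm W_F\le3K\ell$, and $\widetilde W=0$ otherwise. Put $N_{ab}=\widetilde W(\e_a,\e_b)$, and let $\tilde z_{ab}$ be $z_{ab}$ clipped at $\pm\ell$. On $\Omega$, each $\e_a$ is within $CK\eta$ of $\x_a$ in the norm of $V$. If in addition all $|w_a|,|z_{ab}|\le\ell$, then $\widetilde W=W$. These conditions fail with probability at most $2p^{-10}$. With \eqref{diag} we get
\begin{equation}
N_{11}\approx w_1,\qquad N_{ab}\approx\tilde z_{ab}\quad(a\ne b). \label{entries}
\end{equation}

Write $\langle\,\cdot\,;\,\cdot\,\rangle$ for the covariance given $\cH^*$ under $\mathbb Q$. It is computed by integrating out $(\psi,W)$ given $\cH$, with $\mathbf E$ frozen. For variables bounded by $\ell^C$, \eqref{frame} has two consequences.
\begin{enumerate}
\item[(i)] By \eqref{h2}, conditional expectations and covariances given $\cH^*$, or given $(\cH^*,\psi)$, agree under $\mathbb P$ and $\mathbb Q$ up to $\approx$.
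\item[(ii)] By \eqref{h1}, mean squares under the two laws agree up to a factor $2$ and an additive $\ell^C\Delta$. In particular, a relation $F(\cH,\mathbf E)\approx0$ survives any fixed orthogonal change of the basis $\mathbf E$.
\end{enumerate}

\emph{Step 3: the off-diagonal entries are nearly uncorrelated.} Since $\tilde z_{ab}$ is $\cG^+$-measurable and bounded by $\ell$,
\begin{multline*}
\Cov(w_1,\tilde z_{ab}\mid\cH^*)\\
=\E\big[(\E[w_1\mid\cG]-\E[w_1\mid\cH^*])\,\tilde z_{ab}\bigm|\cH^*\big]\approx0 .
\end{multline*}
By \eqref{entries} and (i), $\langle N_{11};N_{ab}\rangle\approx0$ for all $a\ne b$. Permuting the basis, (ii) gives $\langle N_{jj};N_{ab}\rangle\approx0$ for every $j$.

Now rotate $\e_j,\e_k$ by $45^\circ$, and denote the new entries by $N'$. Then $N_{jk}=(N'_{jj}-N'_{kk})/2$. Every other off-diagonal entry of $N$ is a combination of at most two off-diagonal entries of $N'$. By (ii) again,
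\begin{equation*}
\langle N_{jk};N_{ab}\rangle\approx0\quad\text{for distinct pairs }j<k,\ a<b .
\end{equation*}
Let $\mathbf C$ be the covariance matrix of $(\tilde z_{ab})_{a<b}$ given $\cH^*$, under the true law. Its diagonal entries are at most $\ell^2$. By \eqref{entries} and (i), its off-diagonal part $\mathbf C'$ satisfies $\norm{\mathbf C'}_F\approx0$.

\emph{Step 4: sharing the information.} Put $U=\E[\psi\mid\cG]$ and $\nu=\Var(U\mid\cH^*)\le1$. Since $\cF\subset\cH^*$,
\begin{equation*}
\E\nu\le\Phi_t(J)-\Phi_t(J-K).
\end{equation*}
Since $\cH^*$ and $\tilde z_{ab}$ are $\cG^+$-measurable, we have $\Cov(\psi,\tilde z_{ab}\mid\cH^*)=\Cov(U,\tilde z_{ab}\mid\cH^*)$. By Cauchy--Schwarz,
\begin{align*}
\sum_{a<b}\Cov(\psi,\tilde z_{ab}\mid\cH^*)^2&\le\norm{\mathbf C}_2\,\nu\\
&\le(\ell^2+1)\nu+\norm{\mathbf C'}_F^2 .
\end{align*}
Using \eqref{entries}, (i) and (ii), we conclude that
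\begin{equation*}
\sum_{a<b}\E_{\mathbb Q}\langle\psi;N_{ab}\rangle^2\le C\ell^2\,\E\nu+\ell^C\Delta .
\end{equation*}
Under $\mathbb Q$ the basis is uniform. Hence each of these $K(K-1)/2$ terms equals $\frac14\E_{\mathbb Q}\langle\psi;N_{11}-N_{22}\rangle^2$. Returning to the true law by (ii),
\begin{equation}
\E\langle\psi;N_{11}-N_{22}\rangle^2\le\frac{C\ell^2}{K^2}\,\E\nu+\ell^C\Delta. \label{share}
\end{equation}

\emph{Step 5: back to the radii.} Let $\Gamma=\Cov(\psi,\widetilde W\mid\cH)$. It is a form on $V$ with $\Gamma(\e_a,\e_b)=\langle\psi;N_{ab}\rangle$. Since $\psi$ is binary,
\begin{equation*}
\E[\widetilde W\mid\cH,\psi]-\E[\widetilde W\mid\cH]=\zeta\,\Gamma,\qquad\zeta=\frac{\psi-\E[\psi\mid\cH]}{\Var(\psi\mid\cH)},
\end{equation*}
and $|\zeta|\le4$. Put $v_a=\E[w_a\mid\cG,\psi]-\E[w_a\mid\cG]$. By \eqref{stable} with $\cH^*$, \eqref{entries} and (i),
\begin{equation*}
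v_1\approx\zeta\,\Gamma(\x_1,\x_1).
\end{equation*}
Exchanging the labels $1$ and $2$ preserves the true law and fixes $\cH$, $W$ and $\psi$. Therefore
\begin{equation*}
v_2\approx\zeta\,\Gamma(\x_2,\x_2)\approx\zeta\,\Gamma(\e_2,\e_2).
\end{equation*}
So $v_1-v_2\approx\zeta\,\langle\psi;N_{11}-N_{22}\rangle$. Finally, $\phi_t^\psi(J)-\phi_t(J)=\frac12\E(v_1-v_2)^2$, and \eqref{share} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lowdim}}
We normalize the samples and mix them by a random rotation. The analysis uses Hermite expansions, as in $\chi^2$ central limit theorems \cite{bcg2019}.

Put $\delta=c\varepsilon\sqrt{p/(n+p)}$ and compute $\widehat\Th$ from $C(n+p)/\varepsilon^3$ directions. Let $\mathbf A=\sigma^2\Th^{1/2}\widehat\Th^{-1}\Th^{1/2}$, with $\sigma$ chosen to make its trace $p$. By Proposition~\ref{tyler}, $\norm{\mathbf A-\I}_2\le\delta$ with probability at least $1-\varepsilon/2$. Condition on such a $\widehat\Th$.

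Take $n$ fresh directions $\s_i$ and independent variables $r_i$ with the law $\chi_p$. Form the matrix with columns $r_i\s_i/(\s_i^T\widehat\Th^{-1}\s_i)^{1/2}$. Output its product on the right with a Haar orthogonal $n\times n$ matrix $\mathbf U$.

After multiplication by $(\sigma^2\Th)^{-1/2}$, each column before mixing is $\mathbf z=r\uu/\sqrt\lambda$, where $\uu$ is uniform on the sphere and $\lambda=\uu^T\mathbf A\uu$. By concentration on the sphere, $\lambda-1$ is centered and sub-Gaussian with parameter $C\delta/\sqrt p$. Let $1+h$ be the density of $\mathbf z$ relative to the standard Gaussian measure, in which all $L^2$ norms below are taken. Integrating out the radius,
\begin{equation*}
1+\norm h^2=\E\Big(\frac{\lambda^2}{2\lambda-1}\Big)^{p/2}\le\E e^{p(\lambda-1)^2}\le1+C\delta^2 .
\end{equation*}
From $1/\lambda=1-(\lambda-1)+(\lambda-1)^2/\lambda$ we also get, in spectral norm,
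\begin{equation*}
\E\mathbf z\mathbf z^T-\I=-\frac2{p+2}(\mathbf A-\I)+O(\delta^2/p).
\end{equation*}
The function $h$ is even and centered. Write $h=h_2+h_4$, where $h_2$ has Hermite degree two and $h_4$ has degrees at least four. Then $\norm{h_4}\le C\delta$ and
\begin{equation*}
\norm{h_2}=\norm{\E\mathbf z\mathbf z^T-\I}_F/\sqrt2\le C\delta/\sqrt p .
\end{equation*}

The relative density of the whitened output is $\mathcal T\prod_i(1+h(\mathbf z_i))$, where the orthogonal projection $\mathcal T$ averages over right rotations. Expand the product. Consider a term $F$ with $a$ factors $h_2$ and $b$ factors $h_4$. It involves $m=a+b$ columns and has Hermite degrees at least $d=2a+4b$. Let $\mathbf U_m$ be the corresponding $m\times m$ principal submatrix of $\mathbf U$. For a standard Gaussian matrix $\mathbf Z$, the singular value decomposition of $\mathbf U_m$ and Mehler's formula give
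\begin{equation*}
\norm{\mathcal TF}^2=\E F(\mathbf Z)F(\mathbf Z\mathbf U)\le\norm F^2\,\E\norm{\mathbf U_m}_2^d .
\end{equation*}
A coordinate of a uniform unit vector in $\mathbb R^n$ has $d$-th moment at most $(d/n)^{d/2}$. Using two $1/4$-nets of the unit sphere of $\mathbb R^m$, and $2m\le d\le4m$,
\begin{equation*}
\E\norm{\mathbf U_m}_2^d\le2^d9^{2m}(d/n)^{d/2}\le\big(36\sqrt{m/n}\big)^d .
\end{equation*}
So the $L^2$ distance of the output density from $1$ is at most
\begin{multline*}
\sum_{m=1}^n\binom nm\Big(36\sqrt{\frac mn}\,\norm{h_2}+36^2\frac mn\norm{h_4}\Big)^m\\
\le\sum_{m\ge1}\big(C\delta\sqrt{1+n/p}\big)^m\le\varepsilon/2 .
\end{multline*}
This bounds the total variation distance. Averaging over $\widehat\Th$ proves the lemma. \qed

\end{document}
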